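\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\title{Exact Stepsize Conditions and the Limit Law for\\ Reinforcement Learning with Monte Carlo Exploring Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

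\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Exploring Starts (MCES), or optimistic policy iteration, is known to converge under the Robbins--Monro stepsize conditions on stochastic shortest path problems in which all policies are proper. We replace these conditions by necessary and sufficient ones. The synchronous algorithm converges with probability 1 on every such problem with deterministic stage costs if and only if $\sum_t\gamma_t=\infty$ and $\sum_te^{-\eps/\gamma_t}<\infty$ for all $\eps>0$. On a fixed problem with integrable costs and a unique optimal policy, it converges under vanishing, nonsummable stepsizes exactly when Monte Carlo evaluation of that one policy does. We also find the limit law of the error, allowing for several optimal policies. This law is centered, does not depend on the stepsizes or on the tie-breaking rule, and need not be Gaussian.
\end{abstract}

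\section{Introduction}

Monte Carlo Exploring Starts (MCES) is among the simplest control methods in reinforcement learning \cite[Chapter 5]{SB}. It simulates the current policy, moves a value estimate a step of size $\gamma_t$ toward the observed returns, and passes to a policy that is greedy for the new estimate. Because the policy changes before its evaluation is complete, the method is also called optimistic policy iteration. Its mean dynamics are discontinuous, which has made its analysis difficult.

Tsitsiklis \cite{Ts} proved convergence with probability 1 for discounted problems when all states are updated at the same rate. Chen \cite{Ch18} and Liu \cite{Liu} extended this to stochastic shortest path problems in which every policy is proper, and Liu also treated nonuniform starts with compensating stepsizes. Recent work has concentrated on how the updates are distributed. Oliviers and Vinnicombe \cite{OV1} showed that, for action values, uniformity over the actions within each state is enough. The counterexamples in \cite{Ch26,OV2} show that general nonuniform updates can fail. Other positive results assume a feed-forward structure \cite{WYSR,LWLS} or a discount factor below $1/2$ \cite{DF}, and constant stepsizes are studied in \cite{APPB}. The convergence theorems of \cite{Ts,Ch18,Liu,OV1} all use returns of finite variance and the Robbins--Monro conditions $\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$. They do not say which stepsizes are actually needed, or how the error is distributed.

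In this paper, we answer both questions for the algorithm in the main theorem of \cite{Liu}, and for its version with compensated nonuniform starts. Suppose that $\gamma_t\to0$ and $\sum\gamma_t=\infty$.
\begin{itemize}
\item If the costs are integrable, the iterates converge in mean. They converge with probability 1 whenever Monte Carlo evaluation of each \emph{optimal} policy does, even if the evaluation of every other policy diverges. For a unique optimal policy this condition is also necessary (Theorem \ref{thm:main}).
\item For deterministic stage costs, as in \cite{Liu}, the condition is explicit. It takes one of three forms, which can be read off from the graph and costs of the optimal policy (Theorem \ref{thm:explicit}). In particular, convergence on all such problems is equivalent to $\sum e^{-\eps/\gamma_t}<\infty$ for every $\eps>0$. For nonincreasing stepsizes this says $\gamma_t\log t\to0$.
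\item Under a stepsize condition that is again necessary, the normalized error has a limit law (Theorem \ref{thm:law}). Ties between optimal policies are allowed if their returns have positive variances. The limit is the value at time 1 of a driftless diffusion whose covariance is constant on polyhedral cones, and we determine when it is Gaussian.
\end{itemize}
To our knowledge, no limit law was previously available for MCES with decreasing stepsizes. Gaussian limits are known for $Q$-learning, e.g., \cite{LYLZJ}, and ties are known to produce non-Gaussian limits for model-based estimates \cite{ZDL}. There the cause is the nonsmoothness of the optimal value as a function of the model. Here the error itself selects the variance of the next sample.

Several ingredients are borrowed. The Bellman residual inequality is due to \cite{Ts}, and Lemma \ref{lem:greedy}(1) is a form of the weighted estimate in \cite{Liu}. Block conditions on the noise go back to \cite{KC}; see \cite{WCK} for their necessity. The exponential series is a known sufficient condition for stochastic approximation with sub-Gaussian noise \cite{Be}. Weighted averages of independent variables are studied in \cite{JOP,Chow}, and lock-in arguments appear in \cite{Bo,OV1}. The usual proofs control the noise of every policy along almost every path, which is impossible under our hypotheses. We instead prove convergence in mean first and use it to localize the analysis near the optimal value.

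Section \ref{sec:pre} sets up the problem. Section \ref{sec:conv} proves the convergence theorems and Section \ref{sec:law} the limit law. Section \ref{sec:avg} treats sample averages, Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes. The estimates for weighted sums are proved in the Appendix.

\section{Problem formulation and preliminaries}\label{sec:pre}

\subsection{Markov decision problem}

The states are $S=\{1,\dots,n\}$ together with a cost-free absorbing state $0$, and the action set $A$ is finite. Using action $a$ in state $i$ produces a next state and a cost, drawn from a fixed joint law. The next state is $j$ with probability $P_{ij}(a)$. The cost is integrable with mean $g(i,a)$. We call it \emph{deterministic} if it always equals $g(i,a)$.

Let $\Pi$ be the set of policies $\mu:S\to A$, and write $P_\mu=(P_{ij}(\mu(i)))_{i,j\in S}$ and $g_\mu=(g(i,\mu(i)))_{i\in S}$. A policy is \emph{proper} if it reaches $0$ almost surely (a.s.) from every state. The following assumption is in force throughout.

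\begin{assum}\label{as:proper}
Every policy is proper.
\end{assum}

The \emph{return} of a trajectory is its total undiscounted cost. It is integrable, and its mean under $\mu$ from state $i$ is denoted by $J^\mu(i)$. Put $J^*(i)=\min_\mu J^\mu(i)$ and $\Pi^*=\{\mu:J^\mu=J^*\}$. Inequalities, minima, positive parts and products of vectors are taken component-wise.

\subsection{Dynamic programming operators}

Let $T_\mu J=g_\mu+P_\mu J$ and $TJ=\min_\mu T_\mu J$. A policy $\mu$ is \emph{greedy} for $J$ if $T_\mu J=TJ$. By \cite[Propositions 2.1 and 2.2]{BT}, there are $\beta\in[0,1)$ and a positive vector $\theta$ with $P_\mu\theta\le\beta\theta$ for all $\mu$. Moreover, $T$ and $T_\mu$ are $\beta$-contractions in the norm
\[
\norm{J}=\max_i|J(i)|/\theta(i),
\]
with fixed points $J^*$ and $J^\mu$. Thus $\mu\in\Pi^*$ if and only if $T_\mu J^*=J^*$, so $\Pi^*$ is a product of sets of optimal actions.

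\begin{lem}\label{lem:greedy}
There is $\eps_0>0$ such that, whenever $\mu$ is greedy for $J$,
\begin{enumerate}
\item $\norm{J^\mu-J^*}\le\beta\norm{J-J^*}+\frac{\beta}{1-\beta}\norm{(TJ-J)^+}$;
\item $\mu\in\Pi^*$ if $\norm{J-J^*}\le\eps_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c=TJ-J=(I-P_\mu)(J^\mu-J)$. Then
\[
J^*\le J^\mu=TJ+\sum_{m\ge1}P_\mu^mc\le TJ+\frac{\beta}{1-\beta}\norm{c^+}\theta,
\]
and (1) follows by contraction. For (2), note that
\[
\norm{T_\mu J^*-J^*}\le\norm{T_\mu J^*-T_\mu J}+\norm{TJ-TJ^*}\le2\norm{J-J^*}.
\]
The left side is positive for each of the finitely many $\mu\notin\Pi^*$.
\end{proof}

\subsection{Optimistic policy iteration}

We study the iteration
\begin{equation}\label{eq:alg}
J_{t+1}=J_t+\gamma_t\zeta_t\,(J^{\mu_t}+w_t^{\mu_t}-J_t),\qquad T_{\mu_t}J_t=TJ_t .
\end{equation}
Here $J^\mu+w_t^\mu$ is the vector of returns of $n$ independent trajectories under $\mu$, one from each state. Independence between these trajectories is used only for the limit law. The vector $\zeta_t$ describes one of two schemes from \cite{Liu}.
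\begin{itemize}
\item \emph{Synchronous scheme:} $\zeta_t=\one$. In this case we put $p(i)=1$ for all $i$.
\item \emph{Single-start scheme:} one state is drawn from a fixed distribution $p>0$, and $\zeta_t(i)=\chi_t(i)/p(i)$, where $\chi_t(i)$ indicates that $i$ was drawn. Only one trajectory has to be simulated.
\end{itemize}

The samples $(\zeta_t,(w_t^\mu)_{\mu\in\Pi})$ are identically distributed, $\F_{t+1}$-measurable and independent of $\F_t$, for a filtration $(\F_t)$. The vector $\zeta_t$ is independent of the returns. The policy $\mu_t$ is $\F_t$-measurable, so ties may be broken by any randomized or history-dependent rule. The vector $J_0$ is $\F_0$-measurable and integrable. The stepsizes are deterministic, with $0<\gamma_t<\min_ip(i)$. This is no restriction for nonnegative stepsizes tending to zero, since zero steps can be deleted and finitely many large steps can be absorbed into $J_0$.

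By the \emph{evaluation of $\mu$} we mean the first recursion in \eqref{eq:alg} with $\mu_t\equiv\mu$.

Put $x_t=J_t-J^*$ and $\xi_t^\mu=\zeta_tw_t^\mu$. Then \eqref{eq:alg} reads
\begin{equation}\label{eq:sa}
J_{t+1}=(1-\gamma_t)J_t+\gamma_t(J^{\mu_t}+v_t),
\end{equation}
where $v_t=\xi_t^{\mu_t}+(\zeta_t-\one)(J^{\mu_t}-J_t)$ satisfies $\E[v_t\mid\F_t]=0$. Fix $\mu^*\in\Pi^*$. Let $\nu_t=\mu_t$ if $\mu_t\in\Pi^*$ and $\nu_t=\mu^*$ otherwise, and put $u_t=\xi_t^{\nu_t}$. Then
\begin{equation}\label{eq:local}
x_{t+1}=(\one-\gamma_t\zeta_t)x_t+\gamma_tu_t\qquad\text{whenever }\mu_t\in\Pi^*.
\end{equation}

\subsection{Preliminaries}

Our basic stepsize condition is
\begin{equation}
\gamma_t\to0\quad\text{and}\quad\sum_t\gamma_t=\infty.\tag{S0}
\end{equation}
Under (S0), divide time into blocks $I_k=\{t_k,\dots,t_{k+1}-1\}$, where $t_0=0$ and $t_{k+1}$ is the least index for which $\sum_{t\in I_k}\gamma_t\ge1$. Each block sum is at most 2. Let $\bar\gamma_k$ be the largest stepsize in $I_k$. For $\eps\in(0,1)$, let $m_k(\eps)$ be the least number of indices in $I_k$ whose stepsizes sum to at least $\eps$. We use two further conditions:
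\begin{align}
&\sum_ke^{-m_k(\eps)}<\infty\quad\text{for every }\eps\in(0,1),\tag{S1}\\
&\sum_te^{-\eps/\gamma_t}<\infty\quad\text{for every }\eps>0.\tag{S2}
\end{align}

\begin{lem}\label{lem:steps}
Under (S0), $\sum\gamma_t^2<\infty$ implies (S2), and (S2) implies (S1). If $\gamma_t$ is nonincreasing, then (S1) and (S2) are both equivalent to $\gamma_t\log t\to0$.
\end{lem}

\begin{proof}
The implications follow from $e^{-\eps/\gamma}\le2\gamma^2/\eps^2$ and $m_k(\eps)\ge\eps/\bar\gamma_k$. Let $\gamma_t$ be nonincreasing. Then $m_k(\eps)\le1+\eps/\bar\gamma_{k+1}$. Since $e^{-\eps/\gamma}\le\gamma/\eps$,
\[
\sum_{t\in I_{k+1}}e^{-2\eps/\gamma_t}\le\frac2\eps\,e^{-\eps/\bar\gamma_{k+1}}\le\frac2\eps\,e^{1-m_k(\eps)},
\]
so (S1) implies (S2). A summable nonincreasing sequence is eventually at most $1/t$, so (S2) gives $\limsup\gamma_t\log t\le\eps$ for every $\eps$. Conversely, $\gamma_t\log t\to0$ gives $e^{-\eps/\gamma_t}\le t^{-2}$ eventually.
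\end{proof}

Define
\[
\rho_t=\prod_{l<t}(1-\gamma_l),\qquad b_t=\frac{\gamma_t}{\rho_{t+1}},\qquad B_t=\sum_{l<t}b_l^2,\qquad s_t=\rho_t\sqrt{B_t}.
\]
The recursion $y_{t+1}=(1-\gamma_t)y_t+\gamma_td_t$ has the solution
\[
y_t=\rho_ty_0+(\Av d)_t,\qquad(\Av d)_t=\rho_t\sum_{l<t}b_ld_l .
\]
The weights in $(\Av d)_t$ sum to $1-\rho_t$, and their squares sum to $s_t^2$. Under (S0) we have $\rho_t\to0$, so $\limsup(\Av d)_t\le\limsup d_t$ for real sequences. Also $s_{t+1}^2=(1-\gamma_t)^2s_t^2+\gamma_t^2$, which gives $s_t^2\le(\Av\gamma)_t\to0$.

\begin{lem}\label{lem:L1}
Let $d_t$ be real martingale differences with $\E[|d_t|1_{\{|d_t|>K\}}]\le\omega$ for all $t$. For finitely many deterministic weights $a_t\ge0$,
\[
\E\Big|\sum a_td_t\Big|\le K\Big(\sum a_t^2\Big)^{1/2}+2\omega\sum a_t .
\]
\end{lem}

\begin{proof}
Let $d_t'$ be $d_t1_{\{|d_t|\le K\}}$ minus its conditional mean. The $d_t'$ are orthogonal, $\E(d_t')^2\le K^2$, and $\E|d_t-d_t'|\le2\omega$.
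\end{proof}

For a sequence $d$ of vectors or scalars, put
\[
[d]_k=\max_{t\in I_k}\Big\lVert\sum_{l=t_k}^t\gamma_ld_l\Big\rVert,
\]
and call $d$ \emph{negligible} if $[d]_k\to0$. A sequence tending to zero is negligible, and a negligible sequence satisfies $\gamma_td_t\to0$.

\begin{lem}\label{lem:abel}
Assume (S0).
\begin{enumerate}
\item Let $t_k\le t\le t_{k+1}$, and let $y_{l+1}=(\one-a_l)y_l+\gamma_ld_l$ with $a_l\in[0,1]^n$ for $t_k\le l<t$. Then
\[
\norm{y_t}\le\norm{y_{t_k}}\max_i\prod_{l=t_k}^{t-1}(1-a_l(i))+2[d]_k .
\]
\item A sequence $d$ is negligible if and only if $(\Av d)_t\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
The coefficient of $\gamma_ld_l(i)$ in $y_t(i)$ lies in $[0,1]$ and is nondecreasing in $l$. Summation by parts gives (1). For $y=\Av d$, item (1) yields $\norm{y_{t_{k+1}}}\le e^{-1}\norm{y_{t_k}}+2[d]_k$, and $\norm{y_t}\le\norm{y_{t_k}}+2[d]_k$ on $I_k$. Hence $y_t\to0$ if $d$ is negligible. For the converse, sum $\gamma_ld_l=y_{l+1}-y_l+\gamma_ly_l$ within a block.
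\end{proof}

The next lemma is proved in the Appendix.

\begin{lem}\label{lem:noise}
Assume (S0). Let $\Pi'\subseteq\Pi$, let $\lambda_t\in\Pi'$ be $\F_t$-measurable, and put $d_t=\xi_t^{\lambda_t}$.
\begin{enumerate}
\item If $\xi^\mu$ is a.s.\ negligible for every $\mu\in\Pi'$, then so is $d$.
\item If (S1) holds, every uniformly bounded martingale difference sequence is a.s.\ negligible. If (S1) fails and no $\xi_0^\mu$ with $\mu\in\Pi'$ is a.s.\ zero, then $d$ is a.s.\ not negligible.
\item If (S2) holds and $\norm{\xi_0^\mu}$ has a finite exponential moment, then $\xi^\mu$ is a.s.\ negligible. If (S2) fails and there is $C>0$ with $\Prob(\norm{\xi_0^\mu}\ge z)\ge e^{-C(1+z)}$ for all $z\ge0$ and $\mu\in\Pi'$, then $d$ is a.s.\ not negligible.
\item If $\gamma_t=c(t+c')^{-\alpha}$ with $c,c'>0$ and $0<\alpha\le1$, then $\xi^\mu$ is a.s.\ negligible if and only if $\E\norm{\xi_0^\mu}^{1/\alpha}<\infty$.
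\end{enumerate}
\end{lem}

\section{Convergence analysis without square-summable stepsizes}\label{sec:conv}

We begin with convergence in mean. This is the only step that involves the returns of suboptimal policies.

\begin{lem}\label{lem:mean}
Under (S0), $\E\norm{x_t}\to0$.
\end{lem}

\begin{proof}
Let $c_t=TJ_t-J_t$ and $v_t'=(P_{\mu_t}-I)v_t$. The map $J\mapsto T_{\mu_t}J-J$ is affine, equals $c_t$ at $J_t$, and vanishes at $J^{\mu_t}$. As in \cite{Ts}, \eqref{eq:sa} therefore gives
\[
c_{t+1}\le T_{\mu_t}J_{t+1}-J_{t+1}=(1-\gamma_t)c_t+\gamma_tv_t'.
\]
Iterating this inequality and \eqref{eq:sa}, and using Lemma \ref{lem:greedy}(1), we obtain
\begin{align}
\norm{c_t^+}&\le\rho_t\norm{c_0}+\norm{(\Av v')_t},\label{eq:c}\\
\norm{x_t}&\le\rho_t\norm{x_0}+\norm{(\Av v)_t}+\rho_t\sum_{l<t}b_l\Big(\beta\norm{x_l}+\frac{\beta}{1-\beta}\norm{c_l^+}\Big).\label{eq:x}
\end{align}

We next check uniform integrability. Let $f(z)=(|z|-K)^+$. Since $f$ is convex, $0\le\gamma_t\zeta_t(i)\le1$ and $\E\zeta_t(i)=1$,
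\[
\E f(J_{t+1}(i))\le(1-\gamma_t)\,\E f(J_t(i))+\gamma_t\max_\mu\E f(J^\mu(i)+w_0^\mu(i)).
\]
Hence $\sup_t\E f(J_t(i))\to0$ as $K\to\infty$. So $(J_t)$ is uniformly integrable, and so are the martingale differences $v_t$ and $v_t'$. Lemma \ref{lem:L1} and $s_t\to0$ show that $\Av v$ and $\Av v'$ tend to zero in mean.

Now \eqref{eq:c} gives $\E\norm{c_t^+}\to0$, and \eqref{eq:x} gives $\limsup\E\norm{x_t}\le\beta\limsup\E\norm{x_t}$. This upper limit is finite, so it is zero.
\end{proof}

\begin{lem}\label{lem:lock}
Assume (S0).
\begin{enumerate}
\item If $\xi^\mu$ is a.s.\ negligible for every $\mu\in\Pi^*$, then $x_t\to0$ a.s.
\item Almost surely on the event that $J_t$ converges, $u$ is negligible.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{lem:mean} and Fatou's lemma,
\begin{equation}\label{eq:liminf}
\liminf_k\norm{x_{t_k}}=0\quad\text{a.s.}
\end{equation}

(1) Suppose first that $\xi^\mu=0$ for all $\mu\in\Pi^*$. By Lemma \ref{lem:greedy}(2) and \eqref{eq:local}, $\norm{x_t}$ is nonincreasing once it is at most $\eps_0$. The claim then follows from \eqref{eq:liminf}.

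Otherwise some nonzero $\xi^\mu$ is a.s.\ negligible. By Lemma \ref{lem:noise}(2), condition (S1) holds, and hence $\zeta-\one$ is a.s.\ negligible. By Lemma \ref{lem:noise}(1), so is $u$. Fix a path on which both sequences are negligible and \eqref{eq:liminf} holds, and fix $\delta\in(0,\eps_0/2]$. For all large $k$,
\[
[u]_k\le\delta/4\qquad\text{and}\qquad\sum_{t\in I_k}\gamma_t\zeta_t(i)\ge\log2\quad\text{for all }i.
\]
Choose $k$ in this range with $\norm{x_{t_k}}\le\delta$. If $t\le t_{k+1}$ and $\mu_l\in\Pi^*$ for $t_k\le l<t$, then \eqref{eq:local} and Lemma \ref{lem:abel}(1) give $\norm{x_t}\le3\delta/2\le\eps_0$, so $\mu_t\in\Pi^*$. By induction this holds throughout the block. The same lemma then gives $\norm{x_{t_{k+1}}}\le\delta/2+\delta/2=\delta$, so the argument repeats in every later block. Thus $\limsup\norm{x_t}\le3\delta/2$, and $\delta$ is arbitrary.

(2) By \eqref{eq:liminf}, the limit of $J_t$ is $J^*$. So \eqref{eq:local} holds for all large $t$. Summing $\gamma_tu_t=x_{t+1}-x_t+\gamma_t\zeta_tx_t$ within a block gives $[u]_k\to0$.
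\end{proof}

We can now reduce the convergence of the control algorithm to that of policy evaluation.

\begin{thm}\label{thm:main}
Let Assumption \ref{as:proper} and (S0) hold, and let $J_t$ be generated by \eqref{eq:alg}.
\begin{enumerate}
\item $\E\norm{J_t-J^*}\to0$.
\item If the evaluation of every optimal policy converges with probability 1, then with probability 1 we have $J_t\to J^*$ and $\mu_t\in\Pi^*$ for all large $t$.
\item Suppose that the optimal policy is unique or, more generally, that all optimal policies have the same return distribution. If the hypothesis of (2) fails, then $J_t$ converges with probability 0.
\end{enumerate}
\end{thm}

\begin{proof}
Item (1) is Lemma \ref{lem:mean}. Apply Lemma \ref{lem:lock} to the problem in which $\mu$ is the only policy. It shows that the evaluation of $\mu$ converges a.s.\ if and only if $\xi^\mu$ is a.s.\ negligible. Item (2) now follows from Lemmas \ref{lem:lock}(1) and \ref{lem:greedy}(2).

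In (3), the conditional law of $u_t$ given $\F_t$ is always that of $\xi_0^{\mu^*}$. So $u$ is an independent sequence with the law of $\xi^{\mu^*}$. Negligibility is a tail event of probability less than 1, hence of probability 0. Lemma \ref{lem:lock}(2) completes the proof.
\end{proof}

For deterministic costs the criterion can be made explicit. The graph of $\mu$ on $S$ has an edge $i\to j$ whenever $P_{ij}(\mu(i))>0$. The cost of a directed cycle is the sum of $g(i,\mu(i))$ over its states, and self-loops count as cycles. Define the \emph{class} of $\mu$ by
\[
\kappa(\mu)=\begin{cases}
0&\text{if the return from each state is a.s.\ constant},\\
2&\text{if the graph of $\mu$ has a cycle of nonzero cost},\\
1&\text{otherwise}.
\end{cases}
\]

\begin{thm}\label{thm:explicit}
Let Assumption \ref{as:proper} and (S0) hold, and let the optimal actions have deterministic costs. Let $j\in\{0,1,2\}$.
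\begin{enumerate}
\item If $\kappa(\mu)\le j$ for all $\mu\in\Pi^*$ and (S$j$) holds, then $J_t\to J^*$ with probability 1.
\item If $\kappa(\mu)\ge j$ for all $\mu\in\Pi^*$ and (S$j$) fails, then $J_t$ converges with probability 0.
\end{enumerate}
In particular, if all optimal policies have class $j$, then (S$j$) is necessary and sufficient.
\end{thm}

\begin{proof}
Let $\mu\in\Pi^*$. If $\kappa(\mu)=0$, then $\xi^\mu=0$. If $\kappa(\mu)=1$, erasing the cycles of a trajectory does not change its return, so $\xi^\mu$ is bounded and nonzero. In every class, $P_\mu\theta\le\beta\theta$ gives the length of a trajectory a geometric tail, so $\norm{\xi_0^\mu}$ has a finite exponential moment.

If $\kappa(\mu)=2$, take a cycle through a state $i$ with cost $z_1\ne0$ and probability $q_1>0$. Take also a path from $i$ to $0$ with cost $z_0$ and probability $q_0>0$. For each integer $m\ge0$, the return from $i$ equals $mz_1+z_0$ with probability at least $q_0q_1^m$. Since $\zeta_0(i)\ge1$ with positive probability, independently of the return, we get $\Prob(\norm{\xi_0^\mu}\ge z)\ge e^{-C(1+z)}$ for some $C$ and all $z\ge0$.

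Both items now follow from Lemma \ref{lem:noise}(2)--(3) and Lemma \ref{lem:lock}.
\end{proof}

By Lemma \ref{lem:steps}, Theorem \ref{thm:explicit}(1) with $j=2$ contains the main theorem of \cite{Liu}. Its stepsize hypothesis cannot be weakened further.

\begin{cor}\label{cor:all}
Let $\gamma_t\in(0,1)$ be any sequence. Consider the synchronous scheme on all problems with deterministic costs that satisfy Assumption \ref{as:proper}, and with all initial values.
\begin{enumerate}
\item $J_t\to J^*$ in probability on all of them if and only if (S0) holds.
\item $J_t\to J^*$ with probability 1 on all of them if and only if $\sum\gamma_t=\infty$ and (S2) holds.
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency follows from Theorems \ref{thm:main} and \ref{thm:explicit}, since (S2) implies $\gamma_t\to0$. For necessity, a problem with zero costs has $J_t=\rho_tJ_0$, which forces $\sum\gamma_t=\infty$. Next consider the \emph{geometric problem}, which has one state, one action, stage cost 1 and termination probability $1/2$. If $x_t\to0$ in probability, then $\gamma_tw_t=x_{t+1}-(1-\gamma_t)x_t\to0$ in probability, which forces $\gamma_t\to0$. The only policy has class 2, so a.s.\ convergence forces (S2).
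\end{proof}

\begin{cor}\label{cor:special}
Let Assumption \ref{as:proper} and (S0) hold.
\begin{enumerate}
\item Suppose that the optimal actions have deterministic costs, no optimal policy has class 0, and $\gamma_t$ is nonincreasing. Then $J_t\to J^*$ a.s.\ if and only if $\gamma_t\log t\to0$.
\item Suppose that $\gamma_t=c(t+c')^{-\alpha}$ with $0<\alpha\le1$. Then $J_t\to J^*$ a.s.\ if the returns of the optimal policies have finite moments of order $1/\alpha$. For a unique optimal policy this is also necessary.
\end{enumerate}
\end{cor}

\begin{proof}
Item (1) combines Theorem \ref{thm:explicit} with Lemma \ref{lem:steps}. Item (2) combines Lemma \ref{lem:noise}(4) with Lemma \ref{lem:lock}.
\end{proof}

\section{The limit law of the error}\label{sec:law}

In this section the stepsizes satisfy the Lindeberg-type condition
\begin{equation}
\max_{t<N}b_t^2/B_N\to0\quad\text{as }N\to\infty.\tag{L}
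\end{equation}
It implies $B_N\to\infty$. Since $1/\rho_N=1+\sum_{t<N}b_t\ge\sqrt{B_N}$ and $\gamma_t=\rho_{t+1}b_t$, it also implies (S0). Conversely, (L) holds if $\gamma_t\to0$, $\gamma_{t+1}/\gamma_t\to1$ and $B_N\to\infty$, because then $b_{t+1}/b_t\to1$. This covers $c(t+c')^{-\alpha}$ for $0<\alpha<1$, and for $\alpha=1$ with $c\ge1/2$. It also covers $c/\log(t+3)$, so we cannot rely on a.s.\ convergence.

When the returns of $\mu$ are square integrable, the covariance matrix of $\xi_0^\mu$ is
\[
\Sigma_\mu=\operatorname{diag}\big(\Var(w_0^\mu(i))/p(i)\big)_{i\in S}.
\]

\begin{assum}\label{as:var}
The returns of the optimal policies are square integrable, and one of the following holds.
\begin{itemize}
\item[(a)] $\Sigma_\mu$ is the same for all $\mu\in\Pi^*$.
\item[(b)] Every $\Sigma_\mu$ with $\mu\in\Pi^*$ is nonsingular, and $P_\mu=P_\nu$ implies $\Sigma_\mu=\Sigma_\nu$ for $\mu,\nu\in\Pi^*$.
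\end{itemize}
\end{assum}

Case (a) covers a unique optimal policy. The last requirement in (b) is automatic for deterministic costs, since $g_\mu=(I-P_\mu)J^*$ on $\Pi^*$.

For $\mu\in\Pi^*$ define the cone
\[
C_\mu=\{y\in\R^n:P_\mu y\le P_\nu y\text{ for all }\nu\in\Pi^*\}.
\]
These cones cover $\R^n$ because $\Pi^*$ is a product set. Since $T_\nu J_t=J^*+P_\nu x_t$ for $\nu\in\Pi^*$,
\begin{equation}\label{eq:cone}
x_t\in C_{\mu_t}\qquad\text{whenever }\mu_t\in\Pi^*.
\end{equation}
Let $H$ be the union of the hyperplanes $\{y:h\cdot y=0\}$, where $h$ runs over the nonzero rows of the matrices $P_\mu-P_\nu$ with $\mu,\nu\in\Pi^*$. We call the components of $\R^n\setminus H$ \emph{cells}. A cell that meets $C_\mu$ is contained in it, and a cell lies in $C_\mu\cap C_\nu$ only if $P_\mu=P_\nu$. We may therefore define $\Sigma(y)=\Sigma_\mu$ on each cell contained in $C_\mu$. On $H$ we put $\Sigma(y)=\Sigma_{\mu^*}$.

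Let $Y$ be a continuous martingale in $\R^n$ with
\begin{equation}\label{eq:Y}
Y_0=0,\qquad\langle Y\rangle_\tau=\int_0^\tau\Sigma(Y_z)\,dz .
\end{equation}
Such a process exists and its law is unique, also on the time interval $[0,1]$. In case (a) it is a Brownian motion. In case (b) we use the theorem of Bass and Pardoux \cite{BP}: if $\R^n$ is a finite union of disjoint polyhedra, and $\Sigma(\cdot)$ is positive definite and constant on each of them, then the martingale problem for $\frac12\tr(\Sigma(y)\nabla^2)$ is well posed.

For each $N$ consider the martingale
\[
M_t^N=B_N^{-1/2}\sum_{l<t}b_lu_l,\qquad0\le t\le N.
\]
By Doob's inequality, $\max_t\norm{M_t^N}$ is bounded in $L^2$, uniformly in $N$. We first show that this martingale carries the error and approximately determines the policy.

\begin{lem}\label{lem:reduce}
Under Assumption \ref{as:var} and (L), $x_N/s_N-M_N^N\to0$ in probability. Moreover, there are integers $r_N\le N$ such that
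\begin{equation}\label{eq:track}
B_{r_N}/B_N\to0\quad\text{and}\quad\max_{r_N\le t<N}\dist(M_t^N,C_{\nu_t})\to0\text{ in probability}.
\end{equation}
\end{lem}

\begin{proof}
Let $\delta_r=\sup_{t\ge r}(\E\norm{x_t}+s_t)$. It is positive and decreases to zero by Lemma \ref{lem:mean}. Let $r=r_N$ be the least index with $\rho_r\sqrt{B_N}\le\sqrt{\delta_r}$. For large $N$ we have $r\le N$, because $\rho_N\sqrt{B_N}=s_N\le\delta_N\le1$. Also $r\to\infty$, because $B_N\to\infty$.

Put $\eta=\rho_r\sqrt{B_N}$. By the minimality of $r$ and since $\gamma_{r-1}\to0$, we have $\frac12\sqrt{\delta_r}\le\eta\le\sqrt{\delta_r}$ for large $N$. Consequently
\begin{equation}\label{eq:eta}
\eta\to0,\qquad\E\norm{x_r}/\eta\to0,\qquad B_r/B_N=s_r^2/\eta^2\to0.
\end{equation}

Set $X_t=x_t/(\rho_t\sqrt{B_N})$, so that $X_r=x_r/\eta$ and $X_N=x_N/s_N$. Let $\sigma$ be the first $t\ge r$ with $\norm{x_t}>\sqrt\eta$. For large $N$ we have $\sqrt\eta\le\eps_0$, so \eqref{eq:local} holds for $r\le t<\sigma$. Dividing it by $\rho_{t+1}\sqrt{B_N}$ and summing, we get for $r\le t\le\min(\sigma,N)$
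\[
X_t-M_t^N=X_r-M_r^N-B_N^{-1/2}\sum_{l=r}^{t-1}b_l1_{\{l<\sigma\}}(\zeta_l-\one)x_l .
\]
The first two terms on the right tend to zero in probability by \eqref{eq:eta}. The last term is a martingale whose maximum over $t\le N$ has second moment $O(\eta)$. Hence
\[
\max_{r\le t\le\min(\sigma,N)}\norm{X_t-M_t^N}\to0\quad\text{in probability}.
\]

On $\{\sigma\le N\}$ we have $\norm{X_\sigma}\ge\norm{x_\sigma}/\eta>\eta^{-1/2}$. Since $\max_t\norm{M_t^N}$ is bounded in probability, $\Prob(\sigma\le N)\to0$. On $\{\sigma>N\}$, \eqref{eq:cone} gives $X_t\in C_{\nu_t}$ for $r\le t<N$. Both claims follow.
\end{proof}

The next step is a diffusion approximation with discontinuous coefficients, in the spirit of \cite{KL}.

\begin{lem}\label{lem:inv}
Let Assumption \ref{as:var} and (L) hold. For any $\F_t$-measurable $\nu_t\in\Pi^*$, with $u_t=\xi_t^{\nu_t}$, condition \eqref{eq:track} implies that $M_N^N$ converges in distribution to $Y_1$.
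\end{lem}

\begin{proof}
Put $\tau_t=B_t/B_N$. By (L), the mesh of this partition of $[0,1]$ tends to zero. Let $Y^N$ and $V^N$ be the piecewise linear processes with
\[
Y^N(\tau_t)=M_t^N,\qquad V^N(\tau_t)=\sum_{l<t}(\tau_{l+1}-\tau_l)\Sigma_{\nu_l}.
\]
Along the partition, $Y^N$ and $Y^N(Y^N)^\top-V^N$ are martingales. The processes $V^N$ are uniformly Lipschitz.

By truncation, $u_t$ is the sum of a bounded martingale difference and one whose second moment is arbitrarily small, uniformly in $t$. By Burkholder's inequality, the first part contributes to $Y^N$ a process whose increments over $[\tau,\tau']$ have fourth moments $O(|\tau-\tau'|^2)$. By Doob's inequality, the second contributes a process whose supremum is arbitrarily small in $L^2$. Hence $(Y^N,V^N)$ is tight in the uniform topology, and $\sup_\tau\norm{Y^N(\tau)}^2$ is uniformly integrable.

Pass to a subsequence that converges in distribution to $(Z,V)$. By uniform integrability, $Z$ and $ZZ^\top-V$ are continuous martingales, so $\langle Z\rangle=V$. By uniqueness in \eqref{eq:Y}, it suffices to show that
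\[
\Phi(Z,V):=\sup_{\tau\le1}\Big|V(\tau)-\int_0^\tau\Sigma(Z(z))\,dz\Big|=0\quad\text{a.s.},
\]
where $|\cdot|$ is a matrix norm. This is immediate in case (a).

In case (b), for each $h\ne0$ the quadratic variation of $h\cdot Z$ grows at a rate bounded below by a positive constant. By the occupation times formula, $Z$ spends zero time in $H$. Thus $\Phi$ is a.s.\ continuous at $(Z,V)$, and it remains to show that $\Phi(Y^N,V^N)\to0$ in probability.

Fix $\delta>0$. By \eqref{eq:track} and tightness, with probability tending to one,
\[
\dist(Y^N(\tau),C_{\nu_t})<\delta\qquad\text{for all }r_N\le t<N\text{ and }\tau\in[\tau_t,\tau_{t+1}].
\]
If in addition $\dist(Y^N(\tau),H)>\delta$, then the cell of $Y^N(\tau)$ meets $C_{\nu_t}$, so $\Sigma(Y^N(\tau))=\Sigma_{\nu_t}$. On this event, therefore,
\[
\Phi(Y^N,V^N)\le C\big(\tau_{r_N}+\ell_\delta(Y^N)\big),\qquad\ell_\delta(y)=\int_0^11_{\{\dist(y(z),H)\le\delta\}}\,dz,
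\]
for a constant $C$. The functional $\ell_\delta$ is bounded and upper semicontinuous, so $\limsup\E\ell_\delta(Y^N)\le\E\ell_\delta(Z)$. The right side tends to zero with $\delta$, and $\tau_{r_N}\to0$. This completes the proof.
\end{proof}

\begin{thm}\label{thm:law}
Let Assumptions \ref{as:proper} and \ref{as:var} and condition (L) hold. For every initial value and every tie-breaking rule,
\[
\frac{J_t-J^*}{s_t}\longrightarrow Y_1\quad\text{in distribution},
\]
with $Y$ as in \eqref{eq:Y}. The limit has mean zero. It is Gaussian if and only if $\Sigma(\cdot)$ takes the same value on all cells.

Conversely, if this convergence holds for the synchronous scheme on the geometric problem with $J_0=J^*$, then the stepsizes satisfy (L).
\end{thm}

\begin{proof}
Convergence follows from Lemmas \ref{lem:reduce} and \ref{lem:inv}, and $\E Y_1=0$ because $Y$ is a martingale. The criterion for a Gaussian limit is trivial in case (a), so assume (b). Since $Y$ spends no time in $H$, it is a Brownian motion if $\Sigma(\cdot)$ is the same on all cells.

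Now suppose that $Y_1$ is Gaussian. Its covariance $D=\E\int_0^1\Sigma(Y_z)\,dz$ is diagonal and nonsingular. Since $\Sigma(cy)=\Sigma(y)$ for $c>0$, uniqueness in \eqref{eq:Y} shows that $Y_\tau$ has the law of $\sqrt\tau\,Y_1$, which is $N(0,\tau D)$.

Let $O$ be a cell, let $\Sigma_O$ be the value of $\Sigma(\cdot)$ on it, and let $f\in C_c^\infty(O)$. Compute $\frac{d}{d\tau}\E f(Y_\tau)$ at $\tau=1$ by It\^o's formula and by the heat equation. Comparing the two results gives
\[
\E\tr\big((\Sigma_O-D)\nabla^2f(Y_1)\big)=0.
\]
Integrating by parts twice against the Gaussian density, we obtain
\[
\sum_i(\Sigma_O-D)_{ii}\Big(\frac{y_i^2}{D_{ii}^2}-\frac1{D_{ii}}\Big)=0\qquad\text{for all }y\in O.
\]
As $O$ is open, all coefficients of this polynomial vanish. Hence $\Sigma_O=D$ for every cell.

For the last statement, the geometric problem with $J_0=J^*$ has $x_N/s_N=B_N^{-1/2}\sum_{t<N}b_tw_t$. If (L) fails, the largest coefficient tends to some $c>0$ along a subsequence. The sum of the remaining terms is independent of that term and bounded in $L^2$. So the limit law has the law of $cw_0$ as a convolution factor. By Cram\'er's theorem, all factors of a Gaussian law are Gaussian. This is a contradiction, since $w_0$ is a centered geometric variable.
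\end{proof}

\begin{rem}
Nonsingularity cannot simply be dropped from Assumption \ref{as:var}(b). Let state 2 terminate at zero cost, with $J_0(2)=0$. At state 1, let one action terminate at cost $N(0,1)$ and the other move to state 2 at cost $N(0,4)$. The two actions are tied forever. A rule that alternates between them over sufficiently long periods produces two different subsequential limit laws.
\end{rem}

\section{The case with sample averages}\label{sec:avg}

Suppose that one state is drawn from $p$ at each iteration, and that $J_t(i)$ is the average of the returns observed from $i$:
\begin{equation}\label{eq:avg}
J_{t+1}(i)=J_t(i)+\frac{\chi_t(i)}{n_t(i)+1}\big(G_t(i)-J_t(i)\big).
\end{equation}
Here $n_t(i)=\sum_{l<t}\chi_l(i)$, $G_t=J^{\mu_t}+w_t^{\mu_t}$, and $\mu_t$ is greedy for $J_t$. This version does not require knowledge of $p$. Its convergence for deterministic costs is shown in \cite{Liu}.

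\begin{prop}\label{prop:avg}
Under Assumption \ref{as:proper}, with costs that are only integrable, \eqref{eq:avg} converges to $J^*$ with probability 1. If Assumption \ref{as:var} also holds, then $\sqrt t\,(J_t-J^*)\to Y_1$ in distribution.
\end{prop}

\begin{proof}
Take $\gamma_t=1/(t+2)$, so that $b_t=1$ and $(\Av d)_t=(t+1)^{-1}\sum_{l<t}d_l$. Lemmas \ref{lem:abel}, \ref{lem:noise} and \ref{lem:inv} and the inequalities \eqref{eq:c}--\eqref{eq:x} do not use the bound $\gamma_t<\min_ip(i)$. The recursion \eqref{eq:avg} has the form \eqref{eq:sa} with
\[
v_t=\xi_t^{\mu_t}+(\zeta_t-\one)(J^{\mu_t}-J_t)+e_t\zeta_t(G_t-J_t),\qquad e_t(i)=\frac{(t+2)p(i)}{n_t(i)+1}-1 .
\]
By the strong law of large numbers, a.s.\ $e_t\to0$, $\Av\xi^\mu\to0$ for every $\mu$, and the averages of $\max_\mu\norm{J^\mu+w_t^\mu}$ are bounded. In particular, $J_t$ is a.s.\ bounded.

Fix $\mu$ and multiply each of the three terms of $v_t$ by $1_{\{\mu_t=\mu\}}$. The first product is negligible by the claim proved in part (1) of the Appendix. The second, multiplied also by $1_{\{\norm{J_t}\le K\}}$, is negligible for every integer $K$ by Lemma \ref{lem:noise}(2). The averages of the third tend to zero because $e_t\to0$. By Lemma \ref{lem:abel}(2), $\Av v\to0$ and $\Av v'\to0$ a.s. Applying \eqref{eq:c} and \eqref{eq:x} along each path gives $x_t\to0$.

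Thus $\mu_t\in\Pi^*$ eventually. Put $U_t=\sum_{l<t}u_l$. Almost surely,
\[
\frac{n_t(i)}{p(i)}\,x_t(i)=\sum_{l<t}\zeta_l(i)\big(G_l(i)-J^*(i)\big)=U_t(i)+O(1),
\]
and hence $tx_t=U_t+o(\norm{U_t})+O(1)$. Under Assumption \ref{as:var}, the maximum of $\norm{M_t^N}=\norm{U_t}/\sqrt N$ over $t\le N$ is bounded in probability. Therefore
\[
\max_{\sqrt N\le t\le N}\norm{tx_t/\sqrt N-M_t^N}\to0\quad\text{in probability}.
\]
By \eqref{eq:cone}, condition \eqref{eq:track} holds with $r_N=\lceil\sqrt N\rceil$. Lemma \ref{lem:inv} gives the limit law.
\end{proof}

\begin{rem}
The version with action values, updated at the initial state--action pair, is an instance of the same model. Take the pairs $(i,a)$ as states and the policies $\mu$ as actions, with a transition from $(i,a)$ to $(j,\mu(j))$ with probability $P_{ij}(a)$. The weights $\theta(i,a)=\theta(i)$ show that Assumption \ref{as:proper} is preserved. A policy that is greedy for the action values, used at every pair, is greedy in the enlarged problem. Our results thus apply, with their hypotheses read in the enlarged problem.
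\end{rem}

\section{An illustrative example}\label{sec:ex}

\begin{exmp}\label{ex}
There is one state, with two actions indexed by $q\in\{1/9,4/9\}$. Action $q$ costs $1-q$, stays in the state with probability $q$, and terminates otherwise. Its return has mean 1 and variance $q$. A third action terminates at once, at a random cost with mean 2 and no finite moment of order greater than 1. Thus $J^*=1$, and there are two optimal policies, both of class 2.
\end{exmp}

By Theorem \ref{thm:explicit}, under (S0) the iteration converges a.s.\ exactly when (S2) holds. It converges for $\gamma_t=1/\log^2(t+3)$ and for every $\gamma_t=(t+2)^{-\alpha}$ with $0<\alpha<1$. For the latter stepsizes the evaluation of the third action diverges a.s.

The greedy rule chooses $q=1/9$ when $J_t$ is slightly above 1, and $q=4/9$ when it is below 1. Hence $\Sigma(y)=1/9$ for $y>0$ and $\Sigma(y)=4/9$ for $y<0$. The process $Y$ is the oscillating Brownian motion of Keilson and Wellner \cite{KW}, whose marginal law is known. With $Z$ standard normal, $Y_1$ is distributed as the mixture of $|Z|/3$ with weight $2/3$ and $-2|Z|/3$ with weight $1/3$. So $\Prob(J_t>J^*)\to2/3$ under (L), although the limit has mean zero. For $\gamma_t=1/\log(t+3)$ this limit law and convergence in mean both hold, while almost no path converges.

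Finally, (S1) is strictly weaker than (S2). Let block $k$ consist of one step of size $1/\log(k+3)$, followed by $k+1$ equal steps that bring the block sum to 1. Then
\[
m_k(\eps)\ge(k+1)\big(\eps-1/\log(k+3)\big),
\]
so (S0) and (S1) hold, whereas (S2) fails at $\eps=1$. With this schedule MCES converges a.s.\ on every problem with deterministic costs whose optimal policies have acyclic graphs. It diverges a.s.\ on Example \ref{ex}.

\section{Conclusions}\label{sec:con}

We determined the stepsizes for which synchronous MCES converges on all stochastic shortest path problems with proper policies and deterministic costs, both in probability and with probability 1. On a given problem with a unique optimal policy, convergence is decided by the returns of that policy alone. We also identified the limit law of the error, which can be non-Gaussian when optimal policies are tied.

Two cases involving ties remain open. When the optimal policies belong to different classes, the necessary and the sufficient conditions of Theorem \ref{thm:explicit} can differ. When their covariance matrices are singular and unequal, we do not know whether a limit law exists for each fixed tie-breaking rule. It would also be interesting to find exact stepsize conditions for the scheme of \cite{OV1}, whose unequal state frequencies are not compensated and which is not covered here.

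\appendix

\section{Weighted Sums of Switched Noise}

We prove Lemma \ref{lem:noise}. Negligibility can be checked component by component, so in the positive statements we take the sequences to be real. The restart argument in part (1) is of the type used in \cite{HJ}. The separation of the largest weights in part (2) follows \cite{MS}. Part (4) is a form of the classical strong law for delayed sums \cite{Chow}.

\paragraph{Proof of (1).}
Since $d_t=\sum_{\mu\in\Pi'}1_{\{\lambda_t=\mu\}}\xi_t^\mu$, it suffices to prove the following.

\medskip\noindent\textbf{Claim.} \emph{If a component $\xi$ of some $\xi^\mu$ is a.s.\ negligible and $\iota_t\in\{0,1\}$ is $\F_t$-measurable, then $(\iota_t\xi_t)$ is a.s.\ negligible.}
\medskip

Fix $\eps>0$, and let $Z_t$ be $\gamma_t\xi_t1_{\{\gamma_t|\xi_t|\le\eps/2\}}$ minus its mean. The $Z_t$ are independent and centered, with $|Z_t|\le\eps$. Since $\gamma_t\xi_t\to0$ a.s., $\gamma_t\to0$ and $\E\xi_t=0$,
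\begin{equation}\label{eq:trunc}
Z_t/\gamma_t-\xi_t\to0\quad\text{a.s.}
\end{equation}

Let $W_k=\max_{t\in I_k}|\sum_{l=t_k}^tZ_l|$. Restart the sum each time its absolute value exceeds $\eps$. Each completed stretch contributes at most $2\eps$ in absolute value. Given the past, a new stretch is completed within the block with probability at most $\Prob(W_k>\eps/2)$. Therefore
\begin{equation}\label{eq:restart}
\Prob(W_k>2\eps j)\le\Prob(W_k>\eps/2)^j,\qquad j=1,2,\dots
\end{equation}

By \eqref{eq:trunc}, $W_k\to0$ a.s. The $W_k$ are independent, so the numbers $\pi_k=\Prob(W_k>\eps/2)+2^{-k}$ are summable by the second Borel--Cantelli lemma. For large $k$, define $z>0$ by $e^{2\eps z}=1/(2\pi_k)$. By \eqref{eq:restart}, for either sign,
\[
\prod_{t\in I_k}\E e^{\pm zZ_t}\le\E e^{zW_k}\le\sum_{j\ge0}e^{2\eps z(j+1)}\pi_k^j=\frac1{\pi_k}.
\]
Each factor on the left is at least 1 by Jensen's inequality. Hence $\E[e^{\pm z\iota_tZ_t}\mid\F_t]\le\E e^{\pm zZ_t}$, and
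\[
\prod_{l=t_k}^t\frac{e^{\pm z\iota_lZ_l}}{\E e^{\pm zZ_l}},\qquad t\in I_k,
\]
is a nonnegative supermartingale of mean at most 1. The maximal inequality gives
\[
\Prob\Big(\max_{t\in I_k}\Big|\sum_{l=t_k}^t\iota_lZ_l\Big|\ge4\eps\Big)\le\frac{2e^{-4\eps z}}{\pi_k}=8\pi_k .
\]
By the Borel--Cantelli lemma and \eqref{eq:trunc}, $\limsup_k[\iota\xi]_k\le4\eps$ a.s. Since $\eps$ is arbitrary, the claim follows. \qed

\paragraph{Proof of (2).}
Assume (S1), and let $y_t$ be martingale differences with $|y_t|\le1$. Fix $\eps\in(0,1)$ and put $m=m_k(\eps)$. For large $k$ we have $\bar\gamma_k\le\eps$, so the $m$ largest stepsizes in $I_k$ sum to at most $2\eps$. Each of the others is at most $2\eps/m$, so their squares sum to at most $4\eps/m$. The maximal Azuma--Hoeffding inequality, applied to these other terms, gives
\[
\Prob\big([y]_k>2\eps+\sqrt{8\eps}\big)\le2e^{-m_k(\eps)}.
\]
Hence $y$ is a.s.\ negligible.

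Now let (S1) fail at some $\eps$. Choose $h\in\R^n$ such that no $h\cdot\xi_0^\mu$ with $\mu\in\Pi'$ is a.s.\ zero. This excludes only finitely many proper subspaces. These variables are centered, so there are $a>0$ and $q\in(0,1)$ with $\Prob(h\cdot d_t\ge a\mid\F_t)\ge q$ for all $t$.

Take an integer $L\ge\log(1/q)$ and put $\eps'=\eps/L$. Among any $m$ positive numbers, the largest $\lceil m/L\rceil$ carry at least a fraction $1/L$ of the sum. Hence $m_k(\eps')\le m_k(\eps)/L+1$, and
\begin{equation}\label{eq:div}
\sum_kq^{m_k(\eps')}\ge q\sum_ke^{-m_k(\eps)}=\infty .
\end{equation}

Let $E_k\subseteq I_k$ index the $m_k(\eps')$ largest stepsizes. Let $\mathbb Q$ be the probability measure with density
\[
\prod_{t\in E_k}\frac{1_{\{h\cdot d_t\ge a\}}}{\Prob(h\cdot d_t\ge a\mid\F_t)}\le q^{-m_k(\eps')}
\]
with respect to $\Prob$. It agrees with $\Prob$ on $\F_{t_k}$, and $\sum_{t\in E_k}\gamma_t\,h\cdot d_t\ge a\eps'$ holds $\mathbb Q$-a.s.

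For $t\notin E_k$, the conditional law of $d_t$ given $\F_t$ is the same under $\mathbb Q$ as under $\Prob$. Lemma \ref{lem:L1}, applied conditionally on $\F_{t_k}$, gives
\[
\E_{\mathbb Q}\Big[\Big|\sum_{t\in I_k\setminus E_k}\gamma_t\,h\cdot d_t\Big|\;\Big|\;\F_{t_k}\Big]\le K\sqrt{2\bar\gamma_k}+4\max_{\mu\in\Pi'}\E\big[|h\cdot\xi_0^\mu|1_{\{|h\cdot\xi_0^\mu|>K\}}\big].
\]
For a suitable $K$ and all large $k$, this is at most $a\eps'/4$. Markov's inequality and the bound on the density yield
\[
\Prob\Big(\sum_{t\in I_k}\gamma_t\,h\cdot d_t\ge\frac{a\eps'}2\;\Big|\;\F_{t_k}\Big)\ge\frac12\,q^{m_k(\eps')}.
\]
By \eqref{eq:div} and L\'evy's conditional Borel--Cantelli lemma, infinitely many of these events occur a.s. So $d$ is a.s.\ not negligible. \qed

\paragraph{Proof of (3).}
A centered variable $\xi_0$ with a finite exponential moment satisfies $\E e^{z\xi_0}\le e^{Kz^2}$ for $|z|\le z_0$, for some $K,z_0>0$. Given $\eps>0$, put $\delta=\min(z_0,\eps/(4K))$. The exponential maximal inequality with parameter $\delta/\bar\gamma_k$, together with $\sum_{t\in I_k}\gamma_t^2\le2\bar\gamma_k$, gives
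\[
\Prob([\xi]_k>\eps)\le2\exp\Big(-\frac{\delta\eps-2K\delta^2}{\bar\gamma_k}\Big)\le2\exp\Big(-\frac{\delta\eps}{2\bar\gamma_k}\Big).
\]
This is summable under (S2).

If (S2) fails at $\eps$, the lower bound on the tails gives
\[
\sum_t\Prob\big(\gamma_t\norm{d_t}\ge\eps/C\mid\F_t\big)\ge e^{-C}\sum_te^{-\eps/\gamma_t}=\infty .
\]
By L\'evy's lemma, a.s.\ $\gamma_td_t$ does not tend to zero. So $d$ is a.s.\ not negligible. \qed

\paragraph{Proof of (4).}
By the Borel--Cantelli lemmas, $\gamma_t\xi_t\to0$ a.s.\ if and only if $\E|\xi_0|^{1/\alpha}<\infty$. This proves necessity. Assume now that the moment is finite.

If $\alpha=1$, then $t_{k+1}=O(t_k)$. Summation by parts and the strong law give
\[
[\xi]_k\le\gamma_{t_k}\max_{t\in I_k}\Big|\sum_{l=t_k}^t\xi_l\Big|=\gamma_{t_k}\,o(t_{k+1})\to0\quad\text{a.s.}
\]

If $\alpha<1$, put $r=\min(2,1/\alpha)>1$, and fix an integer $j$ with $\alpha(r-1)j>1$. Define $Z_t$ and $W_k$ as in part (1). Both \eqref{eq:trunc} and \eqref{eq:restart} remain valid. The von Bahr--Esseen inequality $\E|\sum Z_t|^r\le2\sum\E|Z_t|^r$ and Doob's inequality give $\Prob(W_k>\eps/2)=O(\bar\gamma_k^{\,r-1})$. By \eqref{eq:restart} and the choice of $j$, the probabilities $\Prob(W_k>2\eps j)$ are summable. Hence $\limsup_k[\xi]_k\le2\eps j$ a.s.\ for every $\eps>0$. \qed

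\begin{thebibliography}{99}

\bibitem{APPB} P.~Amortila, D.~Precup, P.~Panangaden, and M.~G. Bellemare. A distributional analysis of sampling-based reinforcement learning algorithms. arXiv:2003.12239, 2020.

\bibitem{BP} R.~F. Bass and \'E.~Pardoux. Uniqueness for diffusions with piecewise constant coefficients. \emph{Probab. Theory Related Fields}, 76:557--572, 1987.

\bibitem{Be} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{Bo} V.~S. Borkar. On the lock-in probability of stochastic approximation. \emph{Combin. Probab. Comput.}, 11:11--20, 2002.

\bibitem{Ch18} Y.~Chen. On the convergence of optimistic policy iteration for stochastic shortest path problem. arXiv:1808.08763, 2018.

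\bibitem{Ch26} Y.~Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

\bibitem{Chow} Y.~S. Chow. Delayed sums and Borel summability of independent, identically distributed random variables. \emph{Bull. Inst. Math. Acad. Sinica}, 1:207--220, 1973.

\bibitem{DF} S.~Delattre and N.~Fournier. Markov decision processes: on the convergence of the Monte-Carlo first visit algorithm. Preprint, 2025.

\bibitem{HJ} J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52:159--186, 1974.

\bibitem{JOP} B.~Jamison, S.~Orey, and W.~Pruitt. Convergence of weighted averages of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 4:40--44, 1965.

\bibitem{KW} J.~Keilson and J.~A. Wellner. Oscillating Brownian motion. \emph{J. Appl. Probab.}, 15:300--310, 1978.

\bibitem{KL} N.~V. Krylov and R.~Liptser. On diffusion approximation with discontinuous coefficients. \emph{Stochastic Process. Appl.}, 102:235--264, 2002.

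\bibitem{KC} H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem{LYLZJ} X.~Li, W.~Yang, J.~Liang, Z.~Zhang, and M.~I. Jordan. A statistical analysis of Polyak--Ruppert averaged Q-learning. arXiv:2112.14582.

\bibitem{Liu} J.~Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. \emph{Automatica}, 129:109693, 2021. arXiv:2007.10916.

\bibitem{LWLS} J.~Lubars, A.~Winnicki, M.~Livesay, and R.~Srikant. Optimistic policy iteration for MDPs with acyclic transient state structure. arXiv:2102.00030, 2021.

\bibitem{MS} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109:517--522, 1990.

\bibitem{OV1} O.~Oliviers and G.~Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580, 2026.

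\bibitem{OV2} O.~Oliviers and G.~Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.

\bibitem{SB} R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

\bibitem{Ts} J.~N. Tsitsiklis. On the convergence of optimistic policy iteration. \emph{J. Mach. Learn. Res.}, 3:59--72, 2002.

\bibitem{WYSR} C.~Wang, S.~Yuan, K.~Shao, and K.~Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. In \emph{International Conference on Learning Representations}, 2022.

\bibitem{WCK} I.-J. Wang, E.~K.~P. Chong, and S.~R. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. \emph{Adv. Appl. Probab.}, 28:784--801, 1996.

\bibitem{ZDL} Y.~Zhu, J.~Dong, and H.~Lam. Uncertainty quantification and exploration for reinforcement learning. arXiv:1910.05471, 2019.

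\end{thebibliography}

\end{document}
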